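# Counterfactual Explanation on Arbitrary Hypothesis Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sample tests, from the Kolmogorov-Smirnov (KS) test to tests that train a neural network, are widely used to detect changes in data. Cong, Chu, Yang and Pei explain a failed univariate KS test by a small set of points whose removal makes the test pass. Their algorithm depends on the form of the KS statistic. In this paper, we ask whether every valid test can be explained, using only the ability to run it. Suppose that the test set has $m$ points, of which $k\le m/2$ are arbitrary anomalies chosen independently of the rest, and that some spare normal data are available. We develop RINSE (for Repeated dIlutioN for Statistical Explanation), which reverses any valid test on any domain by removing $k+O(\sqrt k)$ points and also respects user preferences. We then determine the complexity of the task. With $Lm$ spare points, where $\log^2m\le L\le m^{1/20}$, the necessary and sufficient number of calls to the test is $m^{\Theta(\log m/\log L)}$. In particular, all tests can be explained with polynomially many calls if and only if $m^{1+\Omega(1)}$ spare points are available.

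## 1 Introduction

A two-sample test compares a test set $T$ with a reference set $R$ and raises an alarm when they appear to follow different distributions. The alarm does not say which points are responsible. Cong et al. [9] proposed to answer this question counterfactually, by a smallest subset $\mathcal I\subseteq T$ such that $R$ and $T\setminus\mathcal I$ pass. Their method MOCHE solves the problem for the univariate KS test, and they leave multidimensional data as future work.

Deployed systems use many other tests, including multidimensional KS tests [12], kernel tests [13], classifier tests [20], and pipelines that learn a representation before testing [23].

**Example 1 (Motivation).** An engineer monitors the images sent to a model. Every day, a program trains a network to distinguish that day's images from reference images, and reports a change if the network is too accurate. One day a faulty camera contributes some of the images and the alarm goes off. The engineer wants a small set of images that accounts for the alarm. She can rerun the program, and she has an archive of normal images. However, removing one image changes the trained network, so she has no formula to optimize.

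Removing the anomalies reverses any valid test, except with probability at most its significance level. A small explanation therefore exists. The challenge is to find one among exponentially many subsets when the test returns only "pass" or "fail", and when nearly all large subsets may fail.

We make three contributions. On the conceptual side, we compare an explanation with the unknown set of anomalies, in both size and user preference. We show that no general method can promise a smaller size. On the algorithmic side, RINSE meets this benchmark up to an additive $O(\sqrt k)$ for every valid test, with no assumption on the dimension, the distribution or the statistic. For the usual nonparametric tests on random data, its output is also within a factor $1+o(1)$ of the minimum. On the complexity side, we prove a matching lower bound on the number of calls, which holds even for tests that are valid for all distributions. Table 1 summarizes the trade-off.

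| Spare normal points | Calls sufficient | Calls necessary |
|---|---|---|
| $\Theta(m\log m)$ | $m^{O(\log m)}$ | $m^{\Omega(\log m/\log\log m)}$ |
| $Lm$, for $\log^2m\le L\le m^{1/20}$ | $m^{O(\log m/\log L)}$ | $m^{\Omega(\log m/\log L)}$ |
| $m^{1+\gamma}$, for fixed $0<\gamma\le 1/20$ | $m^{O(1/\gamma)}$ | $m^{\Omega(1/\gamma)}$ |

*Table 1: The cost of explaining an arbitrary test on $m$ points.*

The study is theoretical. We have not optimized the constants or the exponents.

## 2 Related Work

We know of no earlier guarantee for explaining an arbitrary hypothesis test. Our study is related to explanations of distribution shift, outlier removal, and computational concentration of measure.

The problem comes from Cong et al. [9]. MOCHE is exact on every input and needs no spare data, but it applies to one test. Malloy et al. [21] bound the number of points that must be discarded to pass a goodness-of-fit test on categorical data. Other methods describe a shift by transport maps [18] or by interpretable comparisons of datasets [1], without reversing a given test. Broderick et al. [7] study which deletions overturn the conclusion of a smooth estimator.

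Our data model is the non-independent oblivious contamination of Canonne et al. [8], which includes Huber's model [14]. Filtering algorithms remove points until a structured family of statistics, such as low-degree polynomials, behaves as it does on clean data [17]. Smirnov and Vershynin [24] thin two samples from the same distribution to reduce their discrepancy. As in their work and in permutation tests, we pool two samples and treat the origin of each point as random. Black and Ye [4] trade samples against queries that reveal the source of a point. Our algorithm has no such queries. Blanc and Valiant [5] show that subsampling makes adaptive and oblivious contamination equivalent for statistical tasks. An explanation must retain most of the sample, and for this task the two models differ exponentially (Proposition 1). The observation that extra samples can save computation goes back to Decatur et al. [10].

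Technically, the closest work is computational concentration of measure, due to Mahloujifar and Mahmoody [22] and Etesami et al. [11]. It builds on attacks on coin tossing [19, 16] and was extended to optimal transport by Beigi et al. [2]. Given a membership oracle for a large set and a sampler for a product distribution, these algorithms move a sample *from that distribution* into the set by changing few coordinates. We borrow their use of estimated conditional acceptance probabilities, and we analyze our greedy rule by comparison with a base policy, as in rollout algorithms [3]. In our problem, however, up to half of the input comes from an unknown source, points can only be deleted, and normal data are limited. To our knowledge, the recursive dilution that handles these constraints is new, as is the lower bound.

## 3 Problem Formulation and Analysis

In this section, we define tests and explanations, describe a brute force method, and state the main results.

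### 3.1 Hypothesis Tests

A *test* on a domain $\mathcal X$ is a measurable function $\varphi(R,K)\in\{0,1\}$ of a reference sample $R$ and a finite multi-set $K$. The value $1$ means that $R$ and $K$ *pass*. By convention, $\varphi(R,\emptyset)=1$. The seed of a randomized test is drawn once and regarded as part of $R$.

**Definition 1.** A test is *valid* for a distribution $P$ at level $\alpha$ if, for every $s$, independent samples $R\sim P^n$ and $K\sim P^s$ pass with probability at least $1-\alpha$. It is *distribution-free* if it is valid for every $P$.

An algorithm can use the test only through *calls*, each of which evaluates $\varphi$ on an input of the algorithm's choice.

### 3.2 Counterfactual Explanations on a Test

The test set is $T=C\cup D$, with $|T|=m$. The set $D$ consists of $k$ arbitrary fixed points, called *anomalies*. The set $C$, the reference set $R$ of size $n$, and a set $U$ of *spare points* consist of independent draws from $P$, called *normal* points. Random anomalies that are independent of the normal points are covered by conditioning.

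The algorithm receives $R$, $T$ and $U$. It does not know $P$, $D$ or $k$. Spare points can be obtained by holding out part of the reference data before the test is run.

**Definition 2.** An *explanation* is a subset $\mathcal I\subseteq T$ such that $\varphi(R,T\setminus\mathcal I)=1$.

Cong et al. reserve this word for the smallest such subsets, which we call *minimum explanations*. They express user preferences by a lexicographic order. We use a fixed *cost* function $c:\mathcal X\to[0,1]$, which is small on points that the user finds natural to blame, and write $c(S)=\sum_{x\in S}c(x)$.

In the upper bounds, we attach to each point an independent uniform tag, which $\varphi$ and $c$ ignore. All points are then distinct, so we may work with sets.

### 3.3 A Brute Force Method

By validity, $D$ is an explanation with probability at least $1-\alpha$. With that probability, trying subsets in order of size finds an explanation of at most $k$ points within $\sum_{j\le k}\binom mj$ calls. This number is exponential when $k$ is a constant fraction of $m$.

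### 3.4 Main Results

The first result nearly matches the guarantee of brute force.

**Theorem 1.** Let $\delta\in(0,1)$, let $\ell\ge1$ be an integer, and put
$$H=\left\lceil\frac{\log(3m/\delta)}{\log(\ell+1)}\right\rceil .$$
Given $H\ell m$ spare points, RINSE makes $(m/\delta)^{O(H)}$ calls and outputs a list of at most $m^2$ explanations. If the test is valid for $P$ at level $\alpha$ and $k\le m/2$, then with probability at least $1-\alpha-\delta$ the list contains an explanation $\mathcal I$ with
$$|\mathcal I|\le k+O(\sqrt k/\delta),\qquad c(\mathcal I)\le c(D)+O(\sqrt k/\delta). \tag{1}$$
The implied constants are absolute. Apart from the calls, the running time is $\ell\,(m/\delta)^{O(H)}$.

The user can select from the list by any criterion that is monotone in size and cost. The second result shows that the exponent has the right order, even if explanations may contain half of $T$.

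**Theorem 2.** Fix $\alpha\in(0,1)$. Let $k$ be sufficiently large, $m\ge4k$, $n=\lceil1/\alpha\rceil m$, and $\log k\le L\le k^{1/18}$. Consider any randomized algorithm that uses at most $Lm$ spare points and at most
$$k^{\log k/(144\log L)}$$
calls. There are a distribution-free test of level $\alpha$, a distribution $P$, and $k$ anomalies for which the algorithm finds an explanation of size at most $m/2$ with probability at most $1/10$.

**Corollary 1.** Fix $\alpha\le\delta=1/4$. Consider the task of achieving the size bound in (1) with probability at least $1/2$, for all valid tests and all $k\le m/4$, using $Lm$ spare points. For $\log^2m\le L\le m^{1/20}$, the optimal number of calls is $m^{\Theta(\log m/\log L)}$. Polynomially many calls suffice if and only if $L=m^{\Omega(1)}$.

*Proof.* For $L\ge\log^2m$, apply Theorem 1 with $\ell=\lfloor L^{1/3}\rfloor$. Then $H=O(1+\log m/\log L)$, and $H\ell\le L$ for large $m$. For the lower bound, apply Theorem 2 with $k=\lfloor m/4\rfloor$, first increasing $L$ to $\log k$ if it is smaller. ∎

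## 4 Imitating a Diluted Sample

In this section, we outline RINSE and then develop its basic step.

### 4.1 RINSE

Pool $T$ with $\ell m$ spare points, and draw from the pool a random subset slightly smaller than $T$. This *diluted sample* has about $\ell+1$ times fewer anomalies than $T$. It does not give an explanation, since it is not a subset of $T$.

Our first technical result is that, for any given objective, we can select a subset of $T$ that scores almost as well as the diluted sample. The selection evaluates a partial solution by completing it at random from the whole pool. The evaluation therefore reveals nothing about which unprocessed normal points belong to $T$, and so the same spare points can be reused in every evaluation.

The objective can itself be the success probability of another round of dilution. Section 5 iterates this idea until the diluted sample has no anomalies, at which point validity applies.

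### 4.2 Completion Values

In this section, the input is a set $S$ of $m$ points and a disjoint set $V$. We write $X=S\cup V$ and $N=|X|$. The *objective* $g$ maps the $s$-subsets of $X$ to $[0,1]$. An *oracle* for $g$ returns, on input $K$, an independent random bit with mean $g(K)$.

**Definition 3.** For disjoint $K,Y\subseteq X$, the *completion value* $f(K,Y)$ is the average of $g(K\cup Z)$ over all subsets $Z\subseteq Y$ of size $s-|K|$.

Thus $f(\emptyset,X)$ is the expected score of the diluted sample.

**Lemma 1.** If $1\le s-|K|<|Y|$ and $x$ is uniform in $Y$, then
$$\mathbb E f(K\cup\{x\},Y\setminus\{x\})=\mathbb E f(K,Y\setminus\{x\})=f(K,Y).$$

*Proof.* In both expectations, the points added to $K$ form a uniformly random subset of $Y$ of size $s-|K|$. ∎

**Example 2.** Let $X=\{1,2,3,4\}$ and $s=2$, and let $g(K)$ indicate that $4\notin K$. Then $f(\emptyset,X)=1/2$. Keeping $x=1,2,3,4$ gives the values $\frac23,\frac23,\frac23,0$. Dropping $x$ gives $\frac13,\frac13,\frac13,1$. Both lists have average $1/2$.

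### 4.3 Selecting Points under a Budget

Let $w(x)=(1,c(x))$ and $w(A)=\sum_{x\in A}w(x)$. Norms are Euclidean, so $\|w(x)\|\le\sqrt2$. Algorithm 1 receives a *budget* $\beta=(\beta_1,\beta_2)$ for the size and cost of the removed points, where $0\le\beta_2\le\beta_1\le m/2$. It also receives a *margin* $B>0$ and an accuracy $\eta>0$. The output size is
$$s=m-\lceil\beta_1+B\rceil-1,$$
which we assume is positive. The vector $z$ records the deviation from spending the budget at a constant rate.

> **Algorithm 1:** Mimic$(S,V,g,\beta,B,\eta)$
>
> 1. Set $K\leftarrow\emptyset$, $Y\leftarrow S\cup V$, $z\leftarrow(0,0)$ and $\nu\leftarrow\lceil m^2/\eta^2\rceil$.
> 2. If $|K|=s$, return $K$.
> 3. Draw $x$ uniformly from $Y$ and delete it from $Y$. If $x\in V$, go to Step 2.
> 4. Compute estimates $\hat f_{\rm keep}$ of $f(K\cup\{x\},Y)$ and $\hat f_{\rm drop}$ of $f(K,Y)$. Each is the average of $\nu$ oracle answers on independent random completions.
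> 5. Set $z_{\rm keep}\leftarrow z-\beta/m$ and $z_{\rm drop}\leftarrow z-\beta/m+w(x)$.
> 6. Choose the action $a\in\{\text{keep},\text{drop}\}$ that maximizes $\hat f_a-\|z_a\|^2/B^2$. Set $z\leftarrow z_a$. If $a=\text{keep}$, add $x$ to $K$.
> 7. If $\|z\|>B$, abort. Otherwise, go to Step 2.

**Lemma 2.** Whenever Step 3 begins, $1\le s-|K|<|Y|$. If Mimic returns $K$, then $K\subseteq S$, $|K|=s$, and $c(S\setminus K)\le\beta_2+5B+4$.

*Proof.* Suppose that $t$ points of $S$ have been drawn and the algorithm has not aborted. The first coordinate of $z$ is $t-|K|-t\beta_1/m$, and it lies in $[-B,B]$. Hence $t-|K|\le\beta_1+B\le m-s-1$, and so $|Y|\ge m-t>s-|K|$.

At a return, $|K|=s$, so $t(1-\beta_1/m)\ge s-B\ge m-\beta_1-2B-2$. Thus $(m-t)(1-\beta_1/m)\le2B+2$, and at most $4B+4$ points of $S$ are undrawn. The second coordinate of $z$ shows that the dropped points cost at most $\beta_2+B$. ∎

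We assign the score $0$ to an aborted run.

**Theorem 3.** Fix $X$, $g$, and a set $D\subseteq X$ of size $k\le\min(m,N/2)$. Let $C$ be a uniformly random $(m-k)$-subset of $X\setminus D$. Let $S=C\cup D$ and $V=X\setminus S$, and put
$$\rho=\frac{m-k}{N-k},\qquad e=(1-\rho)w(D)-\beta,\qquad\sigma=\sqrt{k+\beta_1}.$$
Then the output $K$ of Mimic satisfies
$$\mathbb E\,g(K)\ge f(\emptyset,X)-\frac{2\|e\|+12\sigma}{B}-\eta. \tag{2}$$

*Proof.* Consider the potential $\Phi=f(K,Y)-\|z\|^2/B^2$. Initially it equals $f(\emptyset,X)$. It is negative at an abort and at most $g(K)$ at a return. It therefore suffices to bound its expected decrease.

(Exchangeability) Generate the draws from a uniformly random ordering $x_1,\dots,x_N$ of $X$, independent of $C$. Let $Y_i=\{x_i,\dots,x_N\}$. Let $\mathcal F_i$ record $x_1,\dots,x_{i-1}$, which of these points lie in $S$, and all estimates made before $x_i$ is drawn.

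Step 4 uses $Y$ only as a set, and $g$ is fixed. So the probability of this history depends on $C$ only through $C\setminus Y_i$. Given $\mathcal F_i$, the set $C\cap Y_i$ is thus a uniformly random subset of $Y_i\setminus D$ of a known size, and $x_i$ is uniform in $Y_i$ and independent of $C$. Define
$$\rho_i=|C\cap Y_i|\,/\,|Y_i\setminus D|,$$
with $\rho_i=\rho$ when the denominator is zero.

(An ideal action) For the analysis only, consider the following action at step $i$. Keep $x_i$ if $x_i\in C$, keep it with probability $\rho_i$ if $x_i\in D$, and otherwise do not keep it. For every $x\in Y_i$, the probability of keeping $x_i$, given $\mathcal F_i$ and $x_i=x$, is exactly $\rho_i$. By Lemma 1, this action leaves $f$ unchanged in conditional expectation. It changes $z$ by
$$\Delta_i=w(x_i)\,\mathbf 1\{x_i\in D\text{ and is not kept}\}-\frac\beta m\,\mathbf 1\{x_i\in S\}.$$
We define $\Delta_i$ and $\mu_i=\mathbb E[\Delta_i\mid\mathcal F_i]$ for all $i\le N$, even after the algorithm stops. While it runs, $\|z\|\le B$. So the ideal action decreases $\Phi$ in conditional expectation by at most
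$$2\|\mu_i\|/B+\mathbb E\big[\|\Delta_i\|^2\mid\mathcal F_i\big]/B^2 .$$

If $x_i\in V$, the actual and ideal actions agree. If $x_i\in S$, the actual action is worse than the ideal one by at most the absolute difference of the two estimation errors. This difference has expectation at most $1/\sqrt{2\nu}\le\eta/m$, and there are at most $m$ such steps. Summing over the steps gives
$$\mathbb E\,g(K)\ge f(\emptyset,X)-\frac2B\sum_{i=1}^N\mathbb E\|\mu_i\|-\frac1{B^2}\sum_{i=1}^N\mathbb E\|\Delta_i\|^2-\eta. \tag{3}$$

(Second moments) Since $\|\beta\|^2\le2\beta_1^2$ and $\beta_1\le m$,
$$\sum_i\|\Delta_i\|^2\le4k+2\|\beta\|^2/m\le4\sigma^2 .$$

(Drift) Let $v(x)=(1-\rho)w(x)\mathbf 1\{x\in D\}-(\beta/m)\mathbf 1\{x\in S\}$. Then $\sum_{x\in X}v(x)=e$ and, as above, $\sum_{x\in X}\|v(x)\|^2\le4\sigma^2$. Moreover,
$$\mu_i=\frac1{|Y_i|}\sum_{x\in Y_i}v(x)+(\rho-\rho_i)\frac{w(D\cap Y_i)}{|Y_i|}. \tag{4}$$

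Given $C$, the first term of (4) is the mean of a sample drawn without replacement. Its expectation is $e/N$, and its variance is at most $4\sigma^2/(N|Y_i|)$. Its expected norms therefore sum to at most
$$\|e\|+\frac{2\sigma}{\sqrt N}\sum_{M=1}^N\frac1{\sqrt M}\le\|e\|+4\sigma .$$

The norm of the second term is at most $\sqrt2\,|\rho-\rho_i|\Pr(x_i\in D\mid\mathcal F_i)$. Its expected norms therefore sum to at most $\sqrt2\sum_{x\in D}\mathbb E|\rho-\rho_{i(x)}|$, where $i(x)$ is the position of $x$.

Fix $x\in D$. The number $J$ of points of $X\setminus D$ that come after $x$ is uniform on $\{0,\dots,N-k\}$. Given an ordering with $J\ge1$, the number $\rho_{i(x)}$ is the fraction of these $J$ points that lie in $C$. It has mean $\rho$ and variance at most $1/(4J)$. Hence
$$\mathbb E|\rho-\rho_{i(x)}|\le\frac1{N-k+1}\sum_{J=1}^{N-k}\frac1{2\sqrt J}\le\frac1{\sqrt{N-k}} .$$
Since $N-k\ge k$, the second term contributes at most $\sqrt{2k}\le1.5\sigma$ in total.

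The loss in (3) is thus at most $(2\|e\|+11\sigma)/B+4\sigma^2/B^2+\eta$. This proves (2) when $\sigma\le B/4$. Otherwise, the right side of (2) is negative. ∎

### 4.4 Explanations without Spare Data

One round already handles a variant of the problem in which the selected points are moved into the reference set, as when a model is retrained on them. We call $\varphi$ a *permutation test* of level $\alpha$ if, for every set $X$ and every $s$, at least a $1-\alpha$ fraction of the $s$-subsets $K\subseteq X$ satisfy $\varphi(X\setminus K,K)=1$.

**Corollary 2.** Let $\varphi$ be a permutation test of level $\alpha$, and let $1\le k\le m/2$ be known. With no spare points and $O(m^3/\delta^2)$ calls, one can find, with probability at least $1-\alpha-\delta$, a set $\mathcal I\subseteq T$ such that
$$\varphi(R\cup\mathcal I,\,T\setminus\mathcal I)=1,\qquad|\mathcal I|\le\frac{kn}{n+m-k}+O(\sqrt k/\delta).$$

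*Proof.* Given $X=R\cup T$, the set $C$ is a uniformly random $(m-k)$-subset of $X\setminus D$. Apply Theorem 3 with $V=R$, $g(K)=\varphi(X\setminus K,K)$, $c=0$, $\beta=((1-\rho)k,0)$, $B=24\sqrt{2k}/\delta$ and $\eta=\delta/2$. Here $e=0$ and $f(\emptyset,X)\ge1-\alpha$. If $s\le0$, take $\mathcal I=T$. ∎

## 5 Generating Explanations by Repeated Dilution

We return to the setting of Theorem 1, where $m=|T|$ and $k=|D|$.

### 5.1 The Recursive Algorithm

RINSE tries every pair of integers $W=(W_1,W_2)$ with $0\le W_2\le W_1$ and $1\le W_1\le m/2$ as a guess for $(k,\lceil c(D)\rceil)$. Each guess gives at most one candidate. The empty set is a further candidate, which handles $k=0$. RINSE lists the candidates that are explanations. It suffices to analyze the correct guess, so we write $k$ for $W_1$.

Let $h\le H$ be the least integer with $(\ell+1)^h\ge3k/\delta$. Take disjoint batches $U_1,\dots,U_h$ of $\ell m$ spare points each. Starting from $m_0=m$ and $p_0=1$, define for $j=1,\dots,h$
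$$
\begin{aligned}
N_j&=m_{j-1}+\ell m, &\theta_j&=\frac{\ell m}{N_j-p_{j-1}k},\\
\beta^{(j)}&=\theta_jp_{j-1}W, &B_j&=500\cdot2^{-(j-1)/4}\sqrt k/\delta,\\
m_j&=m_{j-1}-\lceil\beta^{(j)}_1+B_j\rceil-1,\qquad &p_j&=p_{j-1}m_j/N_j .
\end{aligned}
$$
Here $p_j$ is the probability that a given anomaly survives $j$ dilutions. If some $m_j\le0$, we stop the recurrence and take $T$ as the candidate. Otherwise, the candidate is $T\setminus\mathrm{Rinse}_1(T)$, unless that run aborts.

> **Algorithm 2:** $\mathrm{Rinse}_j(S)$, for a set $S$ of $m_{j-1}$ points
>
> 1. If $j=h+1$, return $S$.
> 2. Let the oracle $g_j$, on input $K'$, run $\mathrm{Rinse}_{j+1}(K')$ with fresh randomness. It answers $1$ if that run returns a set that passes with $R$, and $0$ otherwise.
> 3. Set $K\leftarrow\mathrm{Mimic}(S,U_j,g_j,\beta^{(j)},B_j,\delta/(3h))$. If Mimic aborts, abort.
> 4. Return $\mathrm{Rinse}_{j+1}(K)$.

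All invocations at level $j$ share the batch $U_j$. The next lemma shows that the budgets are admissible and sum to at most $W$.

**Lemma 3.** If $m_0,\dots,m_{j-1}$ are positive, then
$$\beta^{(j)}_1\le p_{j-1}k\le\frac{m_{j-1}}2,\qquad p_j\le(\ell+1)^{-j},\qquad\sum_{i\le j}\theta_ip_{i-1}\le1 .$$

*Proof.* For $1\le i<j$, we have $p_i/m_i=p_{i-1}/N_i\le p_{i-1}/m_{i-1}$. Hence $p_{j-1}k/m_{j-1}\le k/m\le1/2$. It follows that $\theta_j\le1$, which gives the first claim. The second claim follows from $m_i/N_i\le m_{i-1}/(m_{i-1}+\ell m)\le1/(\ell+1)$.

The definition of $\theta_i$ gives $m_i\le m_{i-1}-\theta_ip_{i-1}k=(1-\theta_i)N_i$. Therefore $\theta_ip_{i-1}\le p_{i-1}-p_i$. The terms with $i<j$ sum to at most $1-p_{j-1}$, and the last term is at most $p_{j-1}$. ∎

### 5.2 Correctness and Complexity

*Proof of Theorem 1.* (Size and cost) We have $\sum_j(B_j+1)=O(\sqrt k/\delta)$, because $h\le1+\log_2(3k/\delta)$.

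If some $m_j\le0$, Lemma 3 gives $m\le k+O(\sqrt k/\delta)$. Since $k\le m/2$, this means that $m=O(\sqrt k/\delta)$, so the explanation $T$ satisfies (1).

Otherwise, by Lemma 2, level $j$ removes at most $\beta^{(j)}_1+B_j+2$ points, of total cost at most $\beta^{(j)}_2+5B_j+4$. By Lemma 3, any candidate produced satisfies (1). It remains to show that an explanation is produced with the claimed probability.

(An ideal chain) For $0\le j\le h$, let $g_j(S)$ be the probability, over the algorithm's random choices, that $\mathrm{Rinse}_{j+1}(S)$ returns a passing set. The function $g_j$ depends on the data only through $R$ and $U_{j+1},\dots,U_h$. The success probability is $\mathbb E g_0(T)$, and $g_h(S)=\varphi(R,S)$.

For the analysis, let $S_0=T$, and let $S_j$ be a uniformly random $m_j$-subset of $X_j=S_{j-1}\cup U_j$. We choose these subsets by the indices of the points, independently of their values. Put $D_j=D\cap S_j$ and $k_j=|D_j|$.

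A given anomaly lies in $D_j$ with probability $p_j$. Two given anomalies both lie in $D_j$ with probability
$$\prod_{i\le j}\frac{m_i(m_i-1)}{N_i(N_i-1)}\le p_j^2 .$$
The survival indicators thus have non-positive covariances. Since $w$ has non-negative coordinates,
$$\mathbb E|k_j-p_jk|\le\sqrt{p_jk},\qquad\mathbb E\|w(D_j)-p_jw(D)\|\le\sqrt{2p_jk}. \tag{5}$$

(One level) Condition on $R$, on $U_{j+1},\dots,U_h$, on the indices of the points in $S_{j-1}$, and on the unordered set $X_j$. This fixes $g_j$ and $D_{j-1}$. The normal points of $X_j$ are i.i.d., so $S_{j-1}\setminus D_{j-1}$ is a uniformly random subset of $X_j\setminus D_{j-1}$ of its size. Also, $N_j\ge2m_{j-1}\ge2k_{j-1}$. Theorem 3 therefore applies, and $f(\emptyset,X_j)$ is the conditional expectation of $g_j(S_j)$. Averaging over the conditioning gives
$$\mathbb E g_{j-1}(S_{j-1})\ge\mathbb E g_j(S_j)-\frac{2\,\mathbb E\|e_j\|+12\,\mathbb E\sqrt{k_{j-1}+\beta^{(j)}_1}}{B_j}-\frac\delta{3h}, \tag{6}$$
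where $e_j=a\,w(D_{j-1})-\beta^{(j)}$ and $a=\ell m/(N_j-k_{j-1})\le1$.

Write $p=p_{j-1}$. Then
$$e_j=a\big(w(D_{j-1})-p\,w(D)\big)+ap\big(w(D)-W\big)+(a-\theta_j)\,pW .$$
The denominators of $a$ and $\theta_j$ are at least $\ell m$, so $|a-\theta_j|\le|k_{j-1}-pk|/(\ell m)$. Also, $\|pW\|\le\sqrt2k\le m$, $\|w(D)-W\|\le1$, and $p\le\sqrt{pk}$. By (5),
$$\mathbb E\|e_j\|\le(\sqrt2+2)\sqrt{pk}.$$
By Jensen's inequality and Lemma 3, $\mathbb E\sqrt{k_{j-1}+\beta_1^{(j)}}\le\sqrt{2pk}$. Since $p\le2^{-(j-1)}$, the first fraction in (6) is at most
$$\frac{24\sqrt{pk}}{B_j}\le\frac{24}{500}\,2^{-(j-1)/4}\,\delta .$$
These bounds sum to less than $\delta/3$. Adding (6) over all levels gives $\mathbb E g_0(T)\ge\mathbb E g_h(S_h)-2\delta/3$.

(The last level) The event $D_h\ne\emptyset$ has probability at most $p_hk\le\delta/3$, and it depends only on the chosen indices. Given any choice with $D_h=\emptyset$, the set $S_h$ is an i.i.d. sample from $P$, independent of $R$. By validity, $\mathbb E g_h(S_h)\ge1-\alpha-\delta/3$. Hence $\mathbb E g_0(T)\ge1-\alpha-\delta$.

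(Complexity) Each invocation at one level makes at most $2m\lceil(3hm/\delta)^2\rceil+1$ invocations at the next level. The depth is $h\le H=O(\log(3m/\delta))$, and there are at most $m^2$ candidates. The bounds on calls and time follow. ∎

**Example 3.** Fix $\delta$. With $\ell=\lceil\sqrt{3m/\delta}\,\rceil$, two levels suffice, so RINSE uses $O(m^{3/2})$ spare points and polynomially many calls. With $\ell=1$, each dilution halves the number of anomalies, and RINSE uses $O(m\log m)$ spare points and $m^{O(\log m)}$ calls. Both choices apply to the detector in Example 1, provided that it is valid.

### 5.3 Comparison with Minimum Explanations

Let $\mathcal X$ be a complete separable metric space, and let $m\to\infty$. We call a test *sound* for $P$ if the following holds for every bounded Lipschitz function $u$ and every $\tau>0$. With probability tending to $1$ over $R$, every passing set $K$ with $m/2\le|K|\le m$ has an average of $u$ within $\tau$ of $\int u\,dP$.

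For example, suppose that $n\to\infty$ and the rejection threshold tends to $0$. Then the multidimensional KS test over all orthants is sound. On compact subsets of $\mathbb R^d$, so are the Wasserstein test and the Gaussian kernel test. In each case, the empirical distribution of $R$ converges to $P$ in the distance used, and convergence in that distance implies weak convergence.

Suppose now that $T\sim Q^m$. Let $\varepsilon=1-\max\{\lambda:Q\ge\lambda P\}$ be the identifiable proportion of anomalies in $Q$ [6].

**Corollary 3.** Fix $P$, $Q$ and $\delta$, with $0<\varepsilon<1/2$. Let the test be valid and sound for $P$. With probability at least $1-\alpha-\delta-o(1)$, the smallest explanation listed by RINSE is at most $1+o(1)$ times as large as a minimum explanation.

*Proof.* Write $Q=(1-\varepsilon)P+\varepsilon Q'$, and regard the draws from $Q'$ as anomalies. Their number is $(\varepsilon+o(1))m$ in probability, and Theorem 1 applies conditionally on them. It remains to show that every explanation has at least $(\varepsilon-o(1))m$ points.

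Fix $\lambda\in(1-\varepsilon,1)$. Since $Q\ge\lambda P$ fails, some bounded Lipschitz function $u\ge0$ satisfies $\int u\,dQ<\lambda\int u\,dP$. If $K\subseteq T$ and $|K|\ge\lambda m$, then the average of $u$ over $K$ is at most $1/\lambda$ times its average over $T$. This bound converges in probability to $\lambda^{-1}\int u\,dQ<\int u\,dP$. By soundness, with probability tending to $1$, no such $K$ passes. Now let $\lambda$ decrease to $1-\varepsilon$. ∎

## 6 Lower Bounds

In this section, we prove Theorem 2. We then show that neither the benchmark $k$ nor the independence of the anomalies can be dispensed with.

### 6.1 Hidden Types

Our tests depend on a *type* of each point, taken from a finite set $\mathcal Y$. A standard random encoding hides the types from the algorithm. Let $\mathcal X=\{1,\dots,Z^2\}$, and choose a uniformly random injection $E:\mathcal Y\times\{1,\dots,Z\}\to\mathcal X$. A point of type $y$ is generated as $E(y,u)$ with $u$ uniform. Elements outside the range of $E$ are *blank* and have no type. The test knows $E$.

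Fix the other parameters and let $Z\to\infty$. With probability $1-o(1)$, the input points are distinct. Conditionally on this event, they are uniformly random distinct elements of $\mathcal X$, independent of their types. As long as every other element submitted by the algorithm has been blank, the next new element is non-blank with probability $O(|\mathcal Y|/Z)$. Our tests pass all inputs above a fixed size, so only a bounded number of submitted elements matter.

At an arbitrarily small loss in probability, we may therefore assume that the input points are distinct, that their values reveal nothing about their types, and that all other submitted elements are blank. Afterwards, averaging fixes $E$ and the values of the anomalies.

### 6.2 The Trade-off between Calls and Spare Points

The test below requires a rare coincidence among the normal points. A large normal sample contains such coincidences. Those in $T$, however, lie in regions that are crowded with anomalies and in which the algorithm has few other normal points.

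*Proof of Theorem 2.* (Construction) Put
$$b=\lceil1/\alpha\rceil,\quad A=2\ln(20b),\quad\Gamma=\lfloor\sqrt k\rfloor,\quad r=\left\lfloor\frac{\log k}{18\log L}\right\rfloor,\quad\lambda=4r\left(\frac A\Gamma\right)^{1/(2r)} .$$
For large $k$, we have $1\le r\le L$ and $\Gamma/A\ge k^{1/3}\ge L^{6r}$. Hence $\lambda\le4/L^2$. The total number of normal points is at most $(L+b+1)m\le2Lm$.

A type consists of a *class* in $\{0,\dots,\Gamma\}$ and a status, *genuine* or *fake*. A draw from $P$ is genuine. It lies in each class $i\ge1$ with probability $\lambda/m$, and in class $0$ otherwise. The anomalies are fake. There are $\Gamma$ of them in each class $i\ge1$, and the rest lie in class $0$.

A multi-set is *rich* if, in some class $i\ge1$, it has at least $2r$ distinct genuine points and no fake point. The test fails on $(R',K')$ exactly when all of the following hold.

1. $|R'|=bm$, and $s=|K'|$ lies in $[m/2,m]$.
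2. In each of the $b$ consecutive blocks of $m$ entries of $R'$, the first $s$ entries form a rich multi-set.
3. $K'$ is not rich.

(Validity) If $R'$ and $K'$ are drawn from any common distribution, the $b+1$ multi-sets examined are i.i.d. If each is rich with probability $\xi$, the test fails with probability $\xi^b(1-\xi)\le1/(b+1)\le\alpha$. So the test is distribution-free.

(The reference set is rich) Among $\lceil m/2\rceil$ draws from $P$, a given class $i\ge1$ receives at least $2r$ points with probability at least
$$\binom{\lceil m/2\rceil}{2r}\Big(\frac\lambda m\Big)^{2r}\Big(1-\frac\lambda m\Big)^m\ge\Big(\frac\lambda{4r}\Big)^{2r}(1-\lambda)\ge\frac A{2\Gamma}.$$
Multinomial counts are negatively associated [15]. In particular, the probability that all counts are below a threshold is at most the product of the individual probabilities. These draws therefore fail to be rich with probability at most $e^{-A/2}=1/(20b)$.

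Let $\mathcal E_1$ be the event that the first $\lceil m/2\rceil$ entries of every block of $R$ are rich. Then $\Pr(\mathcal E_1)\ge19/20$. On $\mathcal E_1$, Condition 2 holds for $R$ and every $s\in[m/2,m]$. So a subset of $T$ with at least $m/2$ points passes only if it is rich. In particular, $T$ itself fails.

(Critical classes) Call a class $i\ge1$ *critical* if it contains at least $2r$ points of $C$. A subset of $T$ can be rich only through a critical class. The expected number of critical classes is at most
$$\Gamma\binom m{2r}\Big(\frac\lambda m\Big)^{2r}\le\Gamma\Big(\frac{\mathrm e\lambda}{2r}\Big)^{2r}=A(2\mathrm e)^{2r}\le A\,30^r. \tag{7}$$
Let $\mathcal E_2$ be the event that every critical class contains fewer than $3r$ points of $R\cup C\cup U$. A union bound over a class, $2r$ points of $C$, and $r$ further normal points shows that $\mathcal E_2$ fails with probability at most
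$$A\,30^r(2L\lambda)^r\le A\,(240/L)^r=o(1)$$
as $k\to\infty$. On $\mathcal E_2$, each critical class contains fewer than $r$ points of $R\cup U$.

(Calls are uninformative) Reveal to the algorithm the class of every input point and the number of genuine points of $T$ in each class. Reveal also the status of every input point, except for the points of $T$ in critical classes. This information determines whether $\mathcal E_1$ and $\mathcal E_2$ hold. Condition on it, and assume that both events hold. In each critical class, $T$ has $\Gamma$ fake points and fewer than $3r$ genuine points, and the genuine ones form a uniformly random subset of their size.

Say that a multi-set *hits* if it is rich through a critical class. It must then contain at least $r$ distinct points of $T$ in that class, and all its points in that class must be genuine. For a fixed multi-set and a fixed critical class, this has probability at most $(3r/\Gamma)^r$.

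Now run the algorithm against a simulated test that ignores the critical classes when deciding richness. The simulated answers depend only on the revealed information. If the algorithm makes at most $q$ calls, then its calls and its final retained set give at most $(b+1)(q+1)$ multi-sets, all independent of the hidden statuses. If none of them hits, the real run coincides with the simulated run, and it does not produce an explanation of size at most $m/2$.

Averaging over the revealed information and using (7), the success probability is at most
$$\frac1{20}+o(1)+A(b+1)(q+1)\Big(\frac{90r}\Gamma\Big)^r .$$
For large $k$, we have $90r/\Gamma\le k^{-1/3}$. Also $r\ge\log k/(36\log L)$, so $q\le k^{r/4}$. The last term is thus $O(k^{-r/12})=o(1)$, and the theorem follows. ∎

### 6.3 Necessity of the Assumptions

**Proposition 1.** Let $1\le j<k\le m/2$, and consider an algorithm that makes at most $q$ calls and has any fixed number of spare points. Each of the following holds for some test that never rejects normal data.

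(a) An explanation of size $j$ exists, but the algorithm finds one of size less than $k$ with probability at most $(q+2)/\binom kj$.

(b) If the anomalies may depend on $C$, the algorithm finds an explanation of size at most $m/2$ with probability at most $(q+2)2^{-k}$.

*Proof.* Both tests ignore $R$ and pass every $K$ with $|K|>m$.

(a) Give $j$ anomalies the type *red* and the others the type *blue*. Normal points have a third type. A set passes if it has no red point and either $0$ or $k-j$ distinct blue points. The red points form an explanation. Any explanation of size less than $k$ must retain exactly the blue anomalies.

Reveal $D$, and simulate the test by failing every set of at most $m$ points that meets $D$. The blue set is uniform among $\binom kj$ possibilities. The simulation is correct, and the output is unsuccessful, unless a call or the retained set meets $D$ in exactly the blue set. This has probability at most $(q+1)/\binom kj$.

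(b) Let normal points have uniformly random types in $\{1,\dots,J\}$. Fake types are subsets of $\{1,\dots,J\}$. Give every anomaly, as its type, the set of types that occur in $C$. A set $K$ fails if it contains a fake point of some type $F$ and at least $m/2$ of its distinct points have type $F$ or a type in $F$.

As $J\to\infty$, with probability $1-o(1)$, no point of $R\cup U$ shares a type with a point of $C$. Then $K$ fails exactly when it contains at least $m/2$ distinct points of $T$, including an anomaly. Simulate the test by failing every set of at most $m$ points that contains at least $m/2$ distinct points of $T$. The simulation is correct, and the output is unsuccessful, unless one of at most $q+1$ such sets avoids $D$. Since $D$ is a uniformly random $k$-subset of $T$ from the algorithm's point of view, each does so with probability at most $2^{-k}$.

In both parts, replacing $q+1$ by $q+2$ absorbs the $o(1)$ terms. ∎

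## 7 Conclusions

We have shown that counterfactual explanations can be computed for any valid test. Given spare normal data, RINSE finds an explanation that is almost as small and as preferable as the true set of anomalies. Its trade-off between calls and spare data is optimal up to a constant factor in the exponent for $\log^2m\le L\le m^{1/20}$, and $m^{1+\Omega(1)}$ spare points are necessary and sufficient for polynomially many calls. We do not know whether the additive $O(\sqrt k)$ can be removed, or what the exact complexity is with fewer than $m\log^2m$ spare points.
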